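# Tensor Estimation of Multivariate Additive Models with Unknown Margins: The Price Is Arc Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multivariate additive models whose components have low Tucker rank on the quantile scale of the predictors. On this scale the rank does not depend on how the predictors are measured, but their marginal distributions become unknown parameters. We determine what these parameters cost. With $n$ observations, $p$ independent predictors, $q$ responses and Gaussian noise of level $\sigma$, the cost in squared error is asymptotically $\sigma L/(2n)$, where $L$ is the total arc length of the $p$ curves that the components trace in $\mathbb R^q$. For components of order one, this amounts to order $p\sqrt q$ extra parameters, which can far exceed the dimension of the Tucker model. A rank-based estimator attains the constant, and no estimator improves on it even when the components are known. Estimating the margins first and then fitting the Tucker model can lose a further factor $\sqrt q$, up to a logarithm. The rate also holds for dependent predictors.

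**Keywords:** Arc length; Minimax risk; Ranks; Splines; Tucker decomposition.

## 1 Introduction

An additive model explains a response by a sum of univariate functions, one for each predictor (Stone, 1985). One of its attractions is indifference to measurement scales: replacing a predictor by its logarithm changes one component and leaves the model intact. With $p$ predictors and $q$ responses there are $pq$ components to estimate. Liu, Lian and Huang (2024) expand each in $K$ splines, arrange the coefficients in a $p\times K\times q$ tensor, and constrain its Tucker rank. For bounded ranks, the stochastic error summed over responses falls from $pKq/n$ to $(p+K+q)/n$.

This reduction gives up the indifference to scales. The components $f_{jl}(x)=x$ have Tucker rank $(1,1,1)$. If predictor $j$ is recorded through its $j$-th root, they become $x^j$ and have rank $(p,p,1)$. One must therefore say on which scale low rank is expected. A choice that is invariant under all increasing transformations is the quantile scale, which gives

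$$
y_{il}=\sum_{j=1}^p f_{jl}\big(F_j(x_{ij})\big)+\epsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,q. \tag{1}
$$

Here $F_j$ is the continuous distribution function of predictor $j$, and the array $(f_{jl})$ has low Tucker rank. If the $F_j$ are known, this is the model of Liu, Lian and Huang with uniformly distributed predictors. We ask what it costs not to know them.

The usual answer is that it costs nothing, because $F_j(x_{ij})$ can be replaced by a normalized rank. Doing so perturbs each component by about $n^{-1/2}$ and adds $pq/n$ to the squared error. This is negligible beside $pKq/n$, but it can be much larger than $(p+K+q)/n$. The question thus becomes substantive once the tensor has been compressed.

Write $\mathbf f_j=(f_{j1},\dots,f_{jq})^{\mathrm T}$, a curve in $\mathbb R^q$. The answer is governed by the total arc length

$$
L(f)=\sum_{j=1}^p\int_0^1\|\mathbf f_j'(u)\|\,du ,
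$$

which is of order $p\sqrt q$ when the components have slopes of order one. The contributions are the following.

- First, we construct an estimator that uses the responses to correct the ranks. For independent predictors, its risk is $\sigma L(f)/(2n)$, plus the cost of the Tucker model and smaller terms. For dependent predictors, the cost of the margins remains $O(p\sqrt q/n)$.

- Second, we show that $\sigma L(f)/(2n)$ cannot be improved, including the constant. This holds for each individual $f$, even if $f$ is revealed to the statistician.

- Finally, we show that any procedure that estimates the margins from the predictors alone and then fits a Tucker model of bounded rank has error at least of order $pq/\{n\log(npq)\}$ when $q+K=O(p)$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $a\ll b$ means $a=o(b)$, and $p,q,K$ and the ranks may vary with $n$. Put $u_{ij}=F_j(x_{ij})$ and $m(\mathbf x)=\sum_j\mathbf f_j(F_j(x_j))$. Stacking the observations turns (1) into $\mathbf y=\mathbf m+\boldsymbol\epsilon$ in $\mathbb R^{nq}$. The risk of fitted values $\widehat{\mathbf m}$ and the integrated risk of a fitted function $\widetilde m$ are

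$$
\mathcal R(\widehat{\mathbf m})=\frac1nE\|\widehat{\mathbf m}-\mathbf m\|^2,\qquad 
\mathcal R^*(\widetilde m)=E\|\widetilde m(\mathbf x_0)-m(\mathbf x_0)\|^2,
$$

where $\mathbf x_0$ is a new predictor vector. We omit the intercept, since absorbing it raises each rank by at most one.

Section 2 defines the estimator, discusses earlier work and bounds the risk. Section 3 contains the lower bounds, Section 4 comments on computation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Tensor estimation on the quantile scale

### 2.1 B-splines of the ranks

Let $B_1,\dots,B_K$ be B-splines of a fixed order on equally spaced knots in $[0,1]$, normalized to sum to one, with $K\le n$. A tensor $\mathbf D=(d_{jkl})$ defines components $f^{\mathbf D}_{jl}=\sum_kd_{jkl}B_k$. Let $\mathcal D$ be the set of tensors of Tucker rank at most $(r_1,r_2,r_3)$ with $\|\mathbf D\|\le npq$. The norm bound serves only to make $\mathcal D$ compact. We measure its size by

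$$
df=r_1r_2r_3+pr_1+Kr_2+qr_3,\qquad H=df\cdot\log(npq).
$$

Let $R_{ij}$ be the rank of $x_{ij}$ among $x_{1j},\dots,x_{nj}$, and put $t_{ij}=R_{ij}/(n+1)$. The plug-in fit $\mathbf m_{\mathbf D}\in\mathbb R^{nq}$ has $i$-th block $\sum_j\mathbf f_j^{\mathbf D}(t_{ij})$.

### 2.2 Rank errors as random effects

Let $u_{(k)j}$ be the $k$-th smallest of $u_{1j},\dots,u_{nj}$. Define $\mathbf b_j\in\mathbb R^n$ by $b_j(k)=u_{(k)j}-k/(n+1)$, so that $u_{ij}=t_{ij}+b_j(R_{ij})$. The vector $\mathbf b_j$ is unobserved, but its law is known whatever $F_j$ may be. It has mean zero, and its covariance $\boldsymbol\Gamma$ satisfies

$$
\mathbf b^{\mathrm T}\boldsymbol\Gamma^{-1}\mathbf b=(n+1)(n+2)\sum_{k=0}^n\{b(k+1)-b(k)\}^2,\qquad b(0)=b(n+1)=0. \tag{2}
$$

Let $\mathbf V_{\mathbf D,j}$ be the $nq\times n$ matrix that sends $\mathbf b$ to the vector with $i$-th block $(\mathbf f_j^{\mathbf D})'(t_{ij})\,b(R_{ij})$. To first order, the error of the plug-in fit is $\sum_j\mathbf V_{\mathbf D,j}\mathbf b_j$. We predict this error linearly from the residuals. Set

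$$
\boldsymbol\Sigma_{\mathbf D}=\sum_j\mathbf V_{\mathbf D,j}\boldsymbol\Gamma\mathbf V_{\mathbf D,j}^{\mathrm T},\qquad
\mathbf T_{\mathbf D}=\boldsymbol\Sigma_{\mathbf D}(\boldsymbol\Sigma_{\mathbf D}+\sigma^2\mathbf I)^{-1},\qquad
\widehat{\mathbf m}_{\mathbf D}=\mathbf m_{\mathbf D}+\mathbf T_{\mathbf D}(\mathbf y-\mathbf m_{\mathbf D}).
$$

The estimator is $\widehat{\mathbf m}=\widehat{\mathbf m}_{\widehat{\mathbf D}}$, where $\widehat{\mathbf D}$ solves

$$
\min_{\mathbf D\in\mathcal D}\ \|\mathbf y-\widehat{\mathbf m}_{\mathbf D}\|^2+2\sigma^2\operatorname{tr}\mathbf T_{\mathbf D}. \tag{3}
$$

It uses the predictors only through their ranks, so its risk does not depend on the margins.

### 2.3 Relation to earlier work

The closest work is Liu, Lian and Huang (2024), from which we take the tensor model. Matrix versions appear in Foygel et al. (2012) and He, He and Huang (2022). These papers treat the scales of the predictors as given.

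Smoothing against ranks goes back to Yang (1981) and Stute (1984). In Gaussian copula models, unknown margins often leave the optimal rate unchanged (Xue and Zou, 2012; Cai and Zhang, 2018). Mammen, Rothe and Schienle (2012) analyze two-stage regression on generated covariates, and Chetverikov and Wilhelm (2023) account for estimated ranks in the variance of linear regression. Ferrere, Gamboa and Loubes (2026) give minimax rates for additive regression that include the effect of estimating marginal densities. Our model involves only distribution functions, each estimable at rate $n^{-1/2}$, and yet the minimax rate changes. To our knowledge, neither this rate nor its constant has appeared before.

Several ingredients are classical. The correction is a best linear unbiased predictor (Robinson, 1991), and linearized random warps are used in curve registration by Rakêt, Sommer and Markussen (2014). The square-root law for tracking a Brownian motion in white noise belongs to filtering theory (Van Trees, 1968). In those settings the law of the warp is a modelling assumption, whereas here sampling supplies it and the margins are fixed unknowns. Criterion (3) is that of Mallows (1973), and Lemma 1 is a simple relative of the oracle inequalities in Bellec (2018). The proofs also use Dirichlet–Neumann bracketing (Reed and Simon, 1978), the van Trees method (Gill and Levit, 1995), and the stability argument of Cohen, Davenport and Leviatan (2013).

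### 2.4 Asymptotic properties

We work under four conditions, in which $\rho,\sigma,d$ and $C_0$ are fixed unless stated otherwise.

**(A1)** The vectors $\mathbf x_i$ are i.i.d. with continuous margins. For all square integrable $\phi_1,\dots,\phi_p$,
$$
\rho^{-1}\sum_j\operatorname{Var}\phi_j(u_{1j})\le\operatorname{Var}\sum_j\phi_j(u_{1j})\le\rho\sum_j\operatorname{Var}\phi_j(u_{1j}).
$$

**(A2)** The errors are i.i.d. $N(0,\sigma^2)$ and independent of the predictors, and $\sigma$ is known.

**(A3)** Let $d\ge2$, and let $\lfloor d\rfloor$ be the largest integer below $d$. The derivatives of each $f_{jl}$ of orders $0,\dots,\lfloor d\rfloor$ are bounded by $C_0$, and the last is Hölder with exponent $d-\lfloor d\rfloor$ and constant $C_0$. The spline order is at least $d+1$.

**(A4)** There are continuous functions $g_1,\dots,g_{r_2}$ and real coefficients such that
$$f_{jl}=\sum_{a\le r_1}\sum_{b\le r_2}\sum_{c\le r_3}s_{abc}A_{ja}C_{lc}\,g_b.$$

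Condition (A1) holds whenever the density of $(u_{11},\dots,u_{1p})$ lies between $\rho^{-1}$ and $\rho$. Independent predictors have $\rho=1$. No smoothness of the margins is required. Condition (A3) gives $L(f)\le C_0p\sqrt q$, with equality for $f_{jl}(u)=C_0u$. Condition (A4) is the Tucker assumption, stated without reference to a basis. Constants $C$ below depend only on $\rho,\sigma,d,C_0$ and the spline order.

**Theorem 1** *Assume (A1)–(A4) and $p\sqrt q\le n$. For all large $n$, the estimator defined by (3) satisfies*
$$
\mathcal R(\widehat{\mathbf m})\le C\Big(\frac{p\sqrt q}{n}+\frac Hn+pqK^{-2d}\Big).
$$
*If the predictors are independent, then for every $\eta\in(0,1]$,*
$$
\mathcal R(\widehat{\mathbf m})\le(1+\eta)\frac{\sigma L(f)}{2n}+\frac C\eta\Big\{\frac Hn+pqK^{-2d}+\frac{p\sqrt q}{n}\Big(q^{-1/4}+\frac1K+\frac{p\sqrt q}n\Big)\Big\}.
$$

**Remark 1** The following heuristic explains the constant. Suppose that $\mathbf f_j$ has constant speed $z\sigma$. The $k$-th sine coefficient of the rank error has variance about $1/(n\pi^2k^2)$, and the responses measure it with variance $1/(nz^2)$. Combining the two sources costs $z^2/(z^2+\pi^2k^2)$ degrees of freedom. The sum over $k$ is $(z\coth z-1)/2\sim z/2$. Thus every stretch of curve of length $2\sigma$ costs one parameter.

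The next result passes from fitted values to functions. Its growth condition is the usual one for an additive spline design, with $K+\sqrt q$ basis functions per predictor.

**Theorem 2** *Assume (A1), (A3) and $p(K+\sqrt q)\log n\ll n$. From any fitted values $\widehat{\mathbf m}$ one can construct a function $\widetilde m$ such that, for each fixed $\eta\in(0,1]$ and all large $n$,*
$$
\mathcal R^*(\widetilde m)\le(1+\eta)\mathcal R(\widehat{\mathbf m})+C\eta^{-1}pqK^{-2d}+o(p\sqrt q/n).
$$

## 3 Optimality and the limits of two-stage estimation

In this section the predictors are independent. Let $\mathcal M$ be the set of margins $F=(F_1,\dots,F_p)$ on $[0,1]$ whose densities lie in $[1/2,2]$. The next theorem allows $\sigma$ to vary with $n$.

**Theorem 3** *Assume (A2) and (A3), with $\sqrt q/\sigma\to\infty$ and $p\sqrt q/\sigma\ll n$. Then, uniformly in $f$,*
$$
\inf_{\widehat{\mathbf m}}\sup_{F\in\mathcal M}\mathcal R(\widehat{\mathbf m})\ge\frac{\sigma}{2n}\big\{L(f)-o(p\sqrt q)\big\},
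$$
*where the estimator may depend on $f$. The same bound holds for $\mathcal R^*$.*

**Remark 2** The bound does not rely on rough margins. For fixed $\sigma$, the densities in the proof are infinitely differentiable, and they converge to $1$ in $C^\beta$ if $q^{\beta+1/2}\ll n$.

Let $\mathfrak M_n$ be the minimax value of $\mathcal R$ over all continuous margins and all $f$ satisfying (A3) and (A4).

**Corollary 1** *Assume (A2)–(A4) and let $K\asymp(npq)^{1/(2d+1)}$.*

*(i) If $H\ll p\sqrt q\ll n$, then the estimator defined by (3) satisfies, uniformly in $f$,*
$$
\mathcal R(\widehat{\mathbf m})=\frac{\sigma}{2n}\{L(f)+o(p\sqrt q)\},\qquad\text{and}\qquad
\mathfrak M_n=(1+o(1))\,\frac{C_0\sigma p\sqrt q}{2n}.
$$
*If also $p(K+\sqrt q)\log n\ll n$, the minimax value of $\mathcal R^*$ has the same asymptotics.*

*(ii) If $H\ll n$, then $\mathfrak M_n\to0$ if and only if $p\sqrt q\ll n$.*

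It remains to ask whether the responses are needed for estimating the margins. Let $\widehat F_1,\dots,\widehat F_p$ be any $[0,1]$-valued estimators computed from the predictors alone, and let $\mathbf m_{\mathbf D}^{\widehat F}$ have blocks $\sum_j\mathbf f_j^{\mathbf D}(\widehat F_j(x_{ij}))$. Even an oracle choice of $\mathbf D$ does not repair such a first stage.

**Theorem 4** *Assume (A3), $H\ll n$, and $L(f)\ge c_0p\sqrt q$ for a constant $c_0>0$. There is $c>0$ such that, for every $\widehat F$ and all large $n$,*
$$
\sup_{F\in\mathcal M}E\min_{\mathbf D\in\mathcal D}\frac1n\|\mathbf m_{\mathbf D}^{\widehat F}-\mathbf m\|^2\ge\frac{c\,p^2q}{nH}.
$$

**Remark 3** In the regime of Corollary 1(i), two-stage estimation therefore loses the diverging factor $p\sqrt q/H$. For example, take bounded ranks, $d=2$ and $p=q=\sqrt n$. With known margins, least squares has risk $O(n^{-1/2}\log n)$, by Lemma 1 and (4) below. With unknown margins, the minimax risk is of order $n^{-1/4}$. Every two-stage procedure has worst-case risk at least $c/\log n$.

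## 4 Computation

For fixed $\mathbf D$, the corrected fit is $\mathbf m_{\mathbf D}+\sum_j\mathbf V_{\mathbf D,j}\widehat{\mathbf b}_j$, where the $\widehat{\mathbf b}_j$ minimize the strictly convex quadratic
$$
\Big\|\mathbf y-\mathbf m_{\mathbf D}-\sum_j\mathbf V_{\mathbf D,j}\mathbf b_j\Big\|^2+\sigma^2\sum_j\mathbf b_j^{\mathrm T}\boldsymbol\Gamma^{-1}\mathbf b_j .
$$
The matrix $\mathbf V_{\mathbf D,j}^{\mathrm T}\mathbf V_{\mathbf D,j}$ is diagonal and $\boldsymbol\Gamma^{-1}$ is tridiagonal. A block coordinate update of $\mathbf b_j$ therefore takes $O(nq)$ operations, and it involves no tuning parameter. The minimization over $\mathbf D$ is nonconvex, as it is with known margins. Theorem 1 concerns the global minimizer, and we do not claim a polynomial-time algorithm for finding it.

## 5 Conclusion

Placing the Tucker assumption on the quantile scale makes it independent of how the predictors are measured. The price is one parameter for each stretch of length $2\sigma$ along the component curves. This can dominate the dimension of the tensor model, and a separate first-stage estimate of the margins then costs considerably more.

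The exact constant is proved for independent predictors and Gaussian errors of known variance. For dependent predictors we have proved only the upper bound on the rate. Finding the constant under dependence, allowing an unknown error covariance, and attaining the bound efficiently are left open.

## Appendix: Proofs

We use the following fact on quasi-interpolation (Schumaker, 2007, Chapter 6). There is a linear map $Q$ from $C[0,1]$ into the spline space such that the coefficients of $Qg$ are bounded by $C\|g\|_\infty$, and every $g$ satisfying (A3) has
$$\|(g-Qg)^{(s)}\|_\infty\le CK^{s-d},\qquad s=0,1,2.$$
Adding the constant $\int(g-Qg)$, we may also assume $\int Qg=\int g$.

Put $f^0_{jl}=Qf_{jl}$, with coefficient tensor $\mathbf D_0$. By linearity and (A4), $\mathbf D_0$ has Tucker rank at most $(r_1,r_2,r_3)$. Since $\|\mathbf D_0\|\le C\sqrt{pKq}$, it lies in $\mathcal D$ for large $n$. The first two derivatives of $\mathbf f_j^0$ have norm at most $C\sqrt q$. Using (A1) for the first inequality,
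$$
E\Big\|\sum_j(\mathbf f_j-\mathbf f_j^0)(u_{ij})\Big\|^2\le CpqK^{-2d},\qquad L(f^0)\le L(f)+Cp\sqrt q/K. \tag{4}
$$
Given $u_{ij}$, the variable $R_{ij}-1$ is binomial. Hence $E(u_{ij}-t_{ij})^4\le Cn^{-2}$.

**Lemma 1** *Let $\mathbf y\sim N(\mathbf m,s^2\mathbf I_{nq})$. For $\mathbf D\in\mathcal D$, let $\widehat{\mathbf m}_{\mathbf D}=\mathbf c_{\mathbf D}+\mathbf T_{\mathbf D}\mathbf y$, with nonrandom $\mathbf c_{\mathbf D}$ and nonrandom symmetric $\mathbf 0\preceq\mathbf T_{\mathbf D}\preceq\mathbf I$. Suppose that $s$, $\|\mathbf m\|$, $\|\mathbf c_{\mathbf D}\|$ and the Lipschitz constants of $\mathbf c_{\mathbf D}$ and $\mathbf T_{\mathbf D}$ in $\mathbf D$ are at most $(npq)^\alpha$. Put $R_{\mathbf D}=E\|\widehat{\mathbf m}_{\mathbf D}-\mathbf m\|^2$. If $\widehat{\mathbf D}$ solves (3) with $s$ in place of $\sigma$, then for $\eta\in(0,1]$,*
$$
E\|\widehat{\mathbf m}_{\widehat{\mathbf D}}-\mathbf m\|^2\le(1+\eta)\min_{\mathbf D}R_{\mathbf D}+C_\alpha\eta^{-1}(s^2H+n^{-1}).
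$$

**Proof.** Write $\widehat{\mathbf m}_{\mathbf D}-\mathbf m=\mathbf r_{\mathbf D}+\mathbf T_{\mathbf D}\boldsymbol\epsilon$, and let $\ell_{\mathbf D}$ be its squared norm. Then $R_{\mathbf D}=\|\mathbf r_{\mathbf D}\|^2+s^2\|\mathbf T_{\mathbf D}\|^2$. The criterion equals $\|\boldsymbol\epsilon\|^2+\ell_{\mathbf D}-2Z_{\mathbf D}$, where
$$
Z_{\mathbf D}=\boldsymbol\epsilon^{\mathrm T}\mathbf r_{\mathbf D}+\boldsymbol\epsilon^{\mathrm T}\mathbf T_{\mathbf D}\boldsymbol\epsilon-s^2\operatorname{tr}\mathbf T_{\mathbf D}.
$$

Covering the core and the three orthonormal factors separately gives a $\delta$-net of $\mathcal D$ with at most $(Cnpq/\delta)^{df}$ points. The criterion and $\ell_{\mathbf D}$ are Lipschitz in $\mathbf D$ with constant $(npq)^{C_\alpha}(1+\|\boldsymbol\epsilon\|^2)$. Take $\delta$ to be a sufficiently high power of $1/(npq)$. We obtain a net $\mathcal N$ with $\log|\mathcal N|\le C_\alpha H$, such that moving to a nearest net point changes either quantity by at most a random $\Delta$ with $E\Delta\le1/n$. Include in $\mathcal N$ a minimizer $\mathbf D_*$ of $R_{\mathbf D}$.

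The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, if $\mathbf M$ has operator norm at most one, then
$$|\boldsymbol\epsilon^{\mathrm T}\mathbf M\boldsymbol\epsilon-s^2\operatorname{tr}\mathbf M|\le Cs^2(\|\mathbf M\|\sqrt x+x)$$
with probability at least $1-2e^{-x}$. Apply it to $\mathbf T_{\mathbf D}$ and $\mathbf T_{\mathbf D}^2$, and use the Gaussian tail bound for the linear terms. With probability at least $1-8e^{-x}$, both $|Z_{\mathbf D}|$ and $|\ell_{\mathbf D}-R_{\mathbf D}|$ are at most $C(s\sqrt{R_{\mathbf D}x}+s^2x)$. Set $\eta'=\eta/12$. A union bound and integration show that
$$
\xi=\max_{\mathbf D\in\mathcal N}\big(|Z_{\mathbf D}|\vee|\ell_{\mathbf D}-R_{\mathbf D}|-\eta'R_{\mathbf D}\big)_+
\quad\text{satisfies}\quad E\xi\le C_\alpha s^2H/\eta .
$$

Let $\mathbf D'$ be the net point nearest to $\widehat{\mathbf D}$. Comparing the criterion at $\mathbf D'$ and $\mathbf D_*$ gives
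$$(1-3\eta')R_{\mathbf D'}\le(1+3\eta')R_{\mathbf D_*}+6\xi+\Delta.$$
Also $\ell_{\widehat{\mathbf D}}\le(1+\eta')R_{\mathbf D'}+\xi+\Delta$. Since $(1+\eta')(1+3\eta')/(1-3\eta')\le1+\eta$, the result follows. □

**Lemma 2** *For every configuration of the ranks,*
$$\operatorname{tr}\mathbf T_{\mathbf D_0}\le \frac{L(f)}{2\sigma}+Cp\Big(q^{1/4}+\frac{\sqrt q}{K}\Big).$$

**Proof.** Drop the subscript $\mathbf D_0$ and put $\boldsymbol\Sigma_j=\mathbf V_j\boldsymbol\Gamma\mathbf V_j^{\mathrm T}\preceq\boldsymbol\Sigma$. Then
$$
\operatorname{tr}\mathbf T=\sum_j\operatorname{tr}\{\boldsymbol\Sigma_j(\boldsymbol\Sigma+\sigma^2\mathbf I)^{-1}\}
\le\sum_j\operatorname{tr}\{\boldsymbol\Sigma_j(\boldsymbol\Sigma_j+\sigma^2\mathbf I)^{-1}\}
=\sum_j\operatorname{tr}\{\boldsymbol\Lambda_j(\boldsymbol\Lambda_j+\mathbf P)^{-1}\},
$$
where $\mathbf P=\sigma^2\boldsymbol\Gamma^{-1}$, and $\boldsymbol\Lambda_j=\mathbf V_j^{\mathrm T}\mathbf V_j$ is diagonal with entries $\|(\mathbf f_j^0)'(k/(n+1))\|^2$. Each summand is decreasing in $\mathbf P$. It equals $n-\operatorname{tr}\{\mathbf P(\boldsymbol\Lambda_j+\mathbf P)^{-1}\}$, so it is increasing in $\boldsymbol\Lambda_j$.

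Divide $[0,1]$ into $N=\lceil q^{1/4}\rceil$ equal intervals, and group the points $k/(n+1)$ into the corresponding blocks. On each block, raise the speeds to a common value $v>0$ that exceeds each of them by at most $C\sqrt q/N$. Then delete from (2) the boundary terms and the terms that join different blocks.

On a block of $h$ points, what remains of $\mathbf P$ is a multiple of the Laplacian of a path. Its eigenvalues are $\kappa\sin^2(\pi k/(2h))$ for $k=0,\dots,h-1$, where $\kappa=4\sigma^2(n+1)(n+2)$. The block contributes
$$
\sum_{k=0}^{h-1}\frac{v^2}{v^2+\kappa\sin^2(\pi k/(2h))}
\le1+\frac h\pi\int_0^\pi\frac{v^2\,d\theta}{v^2+\kappa\sin^2(\theta/2)}
=1+\frac{hv}{\sqrt{v^2+\kappa}}\le1+\frac{hv}{2\sigma(n+1)}.
$$
Summing over blocks produces a Riemann sum of the speed, which is $C\sqrt q$-Lipschitz. The $j$-th summand is therefore at most
$$N+\frac1{2\sigma}\int_0^1\|(\mathbf f_j^0)'\|+C\sqrt q\,(N^{-1}+n^{-1}).$$
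Sum over $j$, and use (4) and $K\le n$. □

**Proof of Theorem 1.** Apply Lemma 1 conditionally on the predictors, with $\mathbf c_{\mathbf D}=(\mathbf I-\mathbf T_{\mathbf D})\mathbf m_{\mathbf D}$. Its hypotheses hold because $|B_k|\le1$, $|B_k'|\le Cn$ and $\|\mathbf T_{\mathbf D}-\mathbf T_{\mathbf D'}\|\le\sigma^{-2}\|\boldsymbol\Sigma_{\mathbf D}-\boldsymbol\Sigma_{\mathbf D'}\|$. It remains to bound $ER_{\mathbf D_0}$.

Drop the subscript $\mathbf D_0$ from the matrices and write $\mathbf V\mathbf b=\sum_j\mathbf V_j\mathbf b_j$. Expanding $\mathbf f_j^0(u_{ij})$ about $t_{ij}$ leaves a remainder of norm at most $C\sqrt q\,(u_{ij}-t_{ij})^2$. Together with (4), this gives
$$
\mathbf m-\mathbf m_{\mathbf D_0}=\mathbf V\mathbf b+\mathbf e,\qquad E\|\mathbf e\|^2\le C(npqK^{-2d}+p^2q/n).
$$
Consequently,
$$
R_{\mathbf D_0}\le(1+\eta)\big\{\|(\mathbf I-\mathbf T)\mathbf V\mathbf b\|^2+\sigma^2\operatorname{tr}\mathbf T^2\big\}+2\eta^{-1}\|\mathbf e\|^2. \tag{5}
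$$

*Independent predictors.* The order statistics of an i.i.d. continuous sample are independent of its ranks. Given all the ranks, the $\mathbf b_j$ are thus independent, with mean zero and covariance $\boldsymbol\Gamma$. The conditional mean of the braces in (5) is
$$
\operatorname{tr}\{(\mathbf I-\mathbf T)^2\boldsymbol\Sigma\}+\sigma^2\operatorname{tr}\mathbf T^2=\sigma^2\operatorname{tr}\mathbf T .
$$
Lemma 2 gives the second assertion, after rescaling $\eta$.

*Dependent predictors.* Lemma 2 still gives $\operatorname{tr}\mathbf T^2\le Cp\sqrt q$. For any $\boldsymbol\beta_1,\dots,\boldsymbol\beta_p\in\mathbb R^n$, the variational formula for ridge regression gives
$$
\|(\mathbf I-\mathbf T)\mathbf V\mathbf b\|^2\le(\mathbf V\mathbf b)^{\mathrm T}(\mathbf I-\mathbf T)\mathbf V\mathbf b
\le\|\mathbf V(\mathbf b-\boldsymbol\beta)\|^2+\sigma^2\sum_j\boldsymbol\beta_j^{\mathrm T}\boldsymbol\Gamma^{-1}\boldsymbol\beta_j. \tag{6}
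$$
Let $M=\lceil\sqrt q\rceil\le n$, and let $\Pi$ denote linear interpolation at $0,1/M,\dots,1$. Let $G_j$ be the empirical distribution function of $u_{1j},\dots,u_{nj}$. Put $\phi_j(u)=u-\Pi G_j(u)$, which vanishes at $0$ and $1$, and take $\beta_j(k)=\phi_j(u_{(k)j})$.

Let $w_j(u)$ be the length of the sample spacing that contains $u$. By (2) and the Cauchy–Schwarz inequality,
$$\boldsymbol\beta_j^{\mathrm T}\boldsymbol\Gamma^{-1}\boldsymbol\beta_j\le Cn^2\int_0^1 w_j(u)\,\phi_j'(u)^2\,du.$$
The distance from $u$ to either end of its spacing exceeds $x$ with probability at most $e^{-nx}$, so $Ew_j(u)^2\le Cn^{-2}$. The slope $\phi_j'(u)$ has the law of $1-(M/n)\operatorname{Bin}(n,1/M)$, so $E\phi_j'(u)^4\le4(M/n)^2$. By the Cauchy–Schwarz inequality again, the last term of (6) has mean at most $CpM$.

For the other term, let $\chi(u,u')=(\Pi\,1\{u'\le\cdot\})(u)-1\{u'\le u\}$. As a function of $u'$, it has integral zero, is bounded by one, and is supported on an interval of length $1/M$. Moreover,
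$$
b_j(R_{ij})-\beta_j(R_{ij})=\zeta_{ij}+O(1/n),\qquad\zeta_{ij}=\frac1n\sum_{k\ne i}\chi(u_{ij},u_{kj}),\qquad E\zeta_{ij}^4\le Cn^{-2}.
$$
The $i$-th block of $\mathbf V(\mathbf b-\boldsymbol\beta)$ therefore differs from $\sum_j(\mathbf f_j^0)'(u_{ij})\zeta_{ij}$ by at most $C\sqrt q\sum_j(n^{-1}+|u_{ij}-t_{ij}||\zeta_{ij}|)$ in norm. This bound has second moment $O(p^2q/n^2)$.

Given $\mathbf x_i$, the vector $\sum_j(\mathbf f_j^0)'(u_{ij})\zeta_{ij}$ is $1/n$ times a sum of $n-1$ independent centered vectors. By (A1), each has second moment at most $Cpq/M$. The right side of (6) thus has mean at most
$$C(pq/M+p^2q/n+pM)\le Cp\sqrt q,$$
and the first assertion follows. □

**Proof of Theorem 2.** By Markov's inequality for polynomials, there is an integer $\nu=\nu(d)$ with the following property. A polynomial of degree at most $\lfloor d\rfloor$ on an interval is, in modulus, at least half its maximum throughout one of $\nu$ equal subintervals. Set
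$$
\delta=\Big\{\frac{p(K+\sqrt q)\log n}{n}\Big\}^{1/5},\quad J=\lceil K+\delta^{-2}\sqrt q\rceil,\quad h=\Big\lfloor\frac{\delta n}{\nu J}\Big\rfloor,\quad n_1=\nu Jh-1 .
$$
Then $\delta\to0$, $n_1\asymp\delta n$, $h\gg\log n$ and $\delta^2n/(pJ)\gg\log n$.

Put $\tau_j(x)=\#\{i\le n_1:x_{ij}\le x\}/(n_1+1)$. Let $\mathcal S$ be the space of functions $\sum_js_j(\tau_j(x_j))$, where each $s_j$ is a piecewise polynomial of degree at most $\lfloor d\rfloor$ on $J$ equal half-open intervals. Define $\widetilde m$ by regressing each coordinate of the fitted values with $i>n_1$ on $\mathcal S$ and clipping the result to $[-C_0p,C_0p]$. Because of the clipping, events whose probability is smaller than every power of $n$ can be ignored.

*Comparison of norms.* Given the first $n_1$ predictor vectors, the probability that $\tau_j(x_{0j})$ falls in a specified one of $\nu J$ equal intervals is a sum of $h$ uniform spacings. Outside an event of probability $Cp\nu Je^{-ch}$, all these probabilities lie between $1/(2\nu J)$ and $2/(\nu J)$. We work on this event, with $L^2$ norms taken over $\mathbf x_0$.

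The choice of $\nu$ gives $\|s_j\|_\infty^2\le CJ\|s_j\circ\tau_j\|_{L^2}^2$. Centering the components and using (A1), we get $\|s\|_\infty^2\le CpJ\|s\|_{L^2}^2$ on $\mathcal S$.

We now use the matrix Chernoff bound (Tropp, 2012). An average of $N$ i.i.d. positive semidefinite $k\times k$ matrices, with mean $\mathbf I$ and operator norm at most $\Lambda$, has an eigenvalue below $1-\delta$ with probability at most $k\exp\{-\delta^2N/(2\Lambda)\}$. Outside a negligible event, the empirical norm $\|\cdot\|_e$ over $i>n_1$ therefore satisfies $\|s\|_e^2\ge(1-\delta)\|s\|_{L^2}^2$ on $\mathcal S$. If $s^*$ is the $L^2$ projection of $m$ on $\mathcal S^q$, then
$$
\|\widetilde m-m\|_{L^2}^2\le\frac{(\|\widehat{\mathbf m}-\mathbf m\|_e+\|m-s^*\|_e)^2}{1-\delta}+\|m-s^*\|_{L^2}^2 . \tag{7}
$$

*Approximation.* Let $\omega_j$ be the piecewise linear map that fixes $0$ and $1$ and sends $a/J$ to the $(a\nu h)$-th order statistic of $u_{1j},\dots,u_{n_1j}$, for $0<a<J$. Condition on these knots and on $u_{0j}$, and let $w$ be the width of the knot interval containing $u_{0j}$. The $\nu h-1$ sample points inside this interval are i.i.d. uniform on it. Hence $\{u_{0j}-\omega_j(\tau_j(x_{0j}))\}^2$ has conditional mean at most $Cw^2/(\nu h)$. Since $Ew^2\le CJ^{-2}$, its mean is at most $C/(Jn_1)$.

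On our event the slopes of $\omega_j$ are at most $2$. By Taylor's theorem, $f_{jl}\circ\omega_j$ is then within $CJ^{-d}$ of a piecewise polynomial of the permitted form. Since $\mathcal S$ contains the constants, (A1) bounds the expectation of $\|m-s^*\|_{L^2}^2$ on this event by
$$Cpq\{(Jn_1)^{-1}+J^{-2d}\}\le C(\delta p\sqrt q/n+pqK^{-2d}).$$
The conditional mean of $\|m-s^*\|_e^2$ is $\|m-s^*\|_{L^2}^2$, and $E\|\widehat{\mathbf m}-\mathbf m\|_e^2\le n\mathcal R(\widehat{\mathbf m})/(n-n_1)$. Taking expectations in (7) completes the proof. □

**Proof of Theorem 3.** Put $\lambda=\sqrt q/\sigma$, so that $\lambda\to\infty$ and $p\lambda/n\to0$. Fix an integer $N$. The $O$ and $o$ terms below may depend on $N$, while $C$ depends only on $C_0$.

*A prior on the margins.* There are smooth functions $\psi_1,\dots,\psi_{N^2}$, compactly supported in $(0,1)$ and with integral zero, such that the $\psi_k'$ are orthonormal, the $\psi_k$ are orthogonal, and
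$$
\{\pi(k+2)\}^{-2}\le\nu_k:=\int\psi_k^2\le\pi^{-2}.
$$
To obtain them, approximate $\sin(\pi kx)$ for $k\le N^2+1$ in the Sobolev space $H^1_0$ by smooth compactly supported functions. On their span, the eigenvalues of $\int\psi^2$ relative to $\int\psi'^2$ are arbitrarily close to $(\pi k)^{-2}$. Restrict to the hyperplane $\int\psi=0$ and diagonalize. Interlacing gives the lower bound, and Poincaré's inequality gives the upper bound.

Divide $[0,1]$ into $J=\lceil\lambda/N\rceil$ intervals $I$ of width $w=1/J$, with left endpoints $x_I$. For $a=(j,I,k)$, define
$$
\psi_a(x)=\sqrt w\,\psi_k\Big(\frac{x-x_I}{w}\Big),\qquad\mathbf g_a(x)=\mathbf f_j'(x_I)\psi_a(x),\qquad
\gamma_a=\frac{\|\mathbf f_j'(x_I)\|^2w^2\nu_k}{\sigma^2}.
$$
There are $O(p\lambda)$ indices $a$, and $\gamma_a=O(1)$. For fixed $j$, the $\mathbf g_a$ have integral zero and are orthogonal, with $\int\|\mathbf g_a\|^2=\sigma^2\gamma_a$.

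Let $F_j(x)=x+\sum_{I,k}\theta_a\psi_a(x)$. Draw the $\theta_a$ independently from the density proportional to $\cos^2(\pi\sqrt n\,\theta/(2N))$ on $|\theta|\le N/\sqrt n$, which has Fisher information $\pi^2n/N^2$. Then
$$|F_j'-1|\le\delta=O(\sqrt{\lambda/n}),\qquad p\delta^2\to0,$$
so $F\in\mathcal M$ for large $n$. Each $F_j$ maps every $I$ onto itself. Hence
$$
\|\mathbf f_j'(F_j(x))-\mathbf f_j'(x_I)\|\le C_0\sqrt q\,w\qquad(x\in I). \tag{8}
$$

*Scores.* From now on, expectations include the prior. The derivative in $\theta_a$ of the joint log density of the parameters and the data is $S_a=S_{a0}+\sum_{i=1}^nS_{ai}$, where $S_{a0}$ is the prior score and
$$
S_{ai}=\frac{\psi_a'(x_{ij})}{F_j'(x_{ij})}+\frac{\psi_a(x_{ij})}{\sigma^2}\,\mathbf f_j'(F_j(x_{ij}))^{\mathrm T}\boldsymbol\epsilon_i .
$$
Given $\boldsymbol\theta$, the $S_{ai}$ with $i\ge1$ are independent over $i$ and centered. By (8), uniformly in $a$,
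$$
ES_a^2=\frac{1+o(1)}{c_a},\qquad c_a:=\frac1{n(1+\gamma_a+\pi^2/N^2)}.
$$

Fix an estimator with finite Bayes risk and an observation $i$. Neither $\widehat{\mathbf m}_i$ nor $\mathbf g_a(x_{ij})$ depends on $\boldsymbol\theta$ when the data are held fixed. The prior density vanishes at the ends of its support, so integration by parts in $\theta_a$ gives
$$
E\big[(\widehat{\mathbf m}_i-\mathbf m_i)^{\mathrm T}\mathbf g_a(x_{ij})S_a\big]
=E\big[\psi_a(x_{ij})\,\mathbf f_j'(F_j(x_{ij}))^{\mathrm T}\mathbf g_a(x_{ij})\big]=\sigma^2(\gamma_a+o(1)).
$$
Put $\mathbf G=\sum_ac_aS_a\mathbf g_a(x_{ij})$ and $\Xi=\sigma^2\sum_ac_a\gamma_a=O(\sigma^2p\lambda/n)$. Summing over $a$,
$$
E(\widehat{\mathbf m}_i-\mathbf m_i)^{\mathrm T}\mathbf G=\Xi+o(\sigma^2p\lambda/n). \tag{9}
$$

*The norm of $\mathbf G$.* Write $\mathbf G=\mathbf G_1+\mathbf G_2$, where $S_a$ is replaced by $S_{ai}$ in $\mathbf G_1$ and by $S_a-S_{ai}$ in $\mathbf G_2$. Given $\boldsymbol\theta$ and $\mathbf x_i$, at most $pN^2$ terms of $\mathbf G_1$ are nonzero. In each, $c_a\le1/n$, $\|\mathbf g_a\|=O(\sigma\sqrt\lambda)$, and $S_{ai}$ has conditional second moment $O(\lambda)$. Thus
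$$E\|\mathbf G_1\|^2=O(\sigma^2p^2\lambda^2/n^2)=o(\sigma^2p\lambda/n).$$

For fixed numbers $z_a$, let $\mathbf h_j=\sum_{I,k}z_a\mathbf g_a$. Given $\boldsymbol\theta$, the vectors $\mathbf h_j(x_{ij})$ are independent over $j$. Their second moments are at most $(1+\delta)\int\|\mathbf h_j\|^2$. Since $\int\mathbf h_j=\mathbf 0$, their means have norm at most $\delta(\int\|\mathbf h_j\|^2)^{1/2}$. Therefore
$$
E\Big[\big\|\sum_az_a\mathbf g_a(x_{ij})\big\|^2\,\Big|\,\boldsymbol\theta\Big]\le(1+\delta+p\delta^2)\,\sigma^2\sum_az_a^2\gamma_a .
$$
Given $\boldsymbol\theta$, the coefficients $z_a=c_a(S_a-S_{ai})$ are independent of $\mathbf x_i$. Also $E(S_a-S_{ai})^2\le ES_a^2$. It follows that $E\|\mathbf G_2\|^2\le(1+o(1))\Xi$, and so $E\|\mathbf G\|^2\le\Xi+o(\sigma^2p\lambda/n)$. With (9),
$$
E\|\widehat{\mathbf m}_i-\mathbf m_i\|^2\ge2E(\widehat{\mathbf m}_i-\mathbf m_i)^{\mathrm T}\mathbf G-E\|\mathbf G\|^2\ge\Xi-o(\sigma^2p\lambda/n). \tag{10}
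$$

*Evaluation of $\Xi$.* Fix $(j,I)$ and put $z=w\|\mathbf f_j'(x_I)\|/\sigma\le C_0N$. Then
$$
\sum_{k\le N^2}\frac{\gamma_a}{1+\gamma_a}\ge\int_3^{N^2+3}\frac{z^2\,dt}{z^2+\pi^2t^2}\ge\frac z2-3-C_0^2 .
$$
The sum of $z$ over the $pJ$ pairs $(j,I)$ is at least $L(f)/\sigma-C_0p\lambda w$. The term $\pi^2/N^2$ in $c_a$ costs at most a factor $1+\pi^2/N^2$. Hence
$$
\Xi\ge\frac\sigma{2n}\big\{L(f)-Cp\sqrt q/N-o(p\sqrt q)\big\}.
$$
Average (10) over $i$ and bound the supremum over $\mathcal M$ below by the Bayes risk. Since $N$ is arbitrary, this proves the bound for $\mathcal R$.

Finally, take any function estimator based on $n$ observations. In a sample of size $n+1$, use it to predict each $m(\mathbf x_i)$ from the other observations. The risk $\mathcal R$ of these fitted values equals its integrated risk $\mathcal R^*$, so the bound carries over. □

**Proof of Corollary 1.** The choice of $K$ gives $K\to\infty$ and $pqK^{-2d}=O(H/n)$. In (i), $p\le H\ll p\sqrt q$ forces $q\to\infty$. The upper bounds follow from Theorems 1 and 2 by letting $\eta\downarrow0$ after $n\to\infty$. The lower bounds follow from Theorem 3, because the risk of (3) does not depend on $F$, and because $f_{jl}(u)=C_0u$ has rank $(1,1,1)$ and the largest possible length.

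In (ii), sufficiency follows from Theorem 1. For necessity, suppose that $\mathfrak M_n\to0$ while $p\sqrt q\ge cn$ along a subsequence. Since $p,q\le H\ll n$, we have $q\to\infty$ and $\sqrt q\ll n$ along it. Let $p'$ be the smallest integer exceeding $n\sqrt{\mathfrak M_n/q}$. Then $p'\sqrt q\ll n$, so eventually $p'\le p$.

Take $f_{jl}(u)=C_0u$ for $j\le p'$. Give the other predictors zero components and uniform margins. They can only randomize an estimator, which does not reduce squared error. Theorem 3 for the first $p'$ predictors gives $\mathfrak M_n\ge c'p'\sqrt q/n>c'\sqrt{\mathfrak M_n}$, which contradicts $\mathfrak M_n\to0$. □

**Proof of Theorem 4.** Denote the left side by $a_n$. It does not involve the responses, so we may study it at any noise level. Take $s=\kappa L(f)/H$, with a constant $\kappa\le1$ to be chosen. Then $\sqrt q/s\asymp H/p\ge\log(npq)\to\infty$, and $p\sqrt q/s\asymp H\ll n$. By Theorem 3, for large $n$ every estimator at noise level $s$ has worst-case risk at least $sL(f)/(4n)$.

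Now apply Lemma 1 conditionally on the predictors, with $\mathbf T_{\mathbf D}=\mathbf 0$, $\mathbf c_{\mathbf D}=\mathbf m_{\mathbf D}^{\widehat F}$ and $\eta=1$. Since $s\le C_0\sqrt q$, the constant in the lemma does not depend on $\kappa$. We obtain
$$
\frac{sL(f)}{4n}\le2a_n+\frac{Cs^2H}n+\frac C{n^2}=2a_n+\frac{C\kappa\,sL(f)}n+\frac C{n^2}.
$$
Choose $\kappa\le1/(8C)$. Then $2a_n\ge\kappa L(f)^2/(8nH)-C/n^2$. The last term is negligible because $H\ll n$, and $L(f)^2\ge c_0^2p^2q$. □

## Appendix: Table of notations

| Symbol | Meaning |
|---|---|
| $F_j$, $u_{ij}$ | margin of predictor $j$, and $F_j(x_{ij})$ |
| $R_{ij}$, $t_{ij}$ | rank of $x_{ij}$, and $R_{ij}/(n+1)$ |
| $\mathbf f_j$, $L(f)$ | component curve in $\mathbb R^q$, and total arc length |
| $\mathcal D$, $df$, $H$ | bounded Tucker class, its parameter count, and $df\cdot\log(npq)$ |
| $\mathbf b_j$, $\boldsymbol\Gamma$ | rank errors and their covariance |
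| $\mathbf m_{\mathbf D}$, $\mathbf T_{\mathbf D}$, $\widehat{\mathbf m}_{\mathbf D}$ | plug-in fit, smoother, and corrected fit |
| $\mathcal R$, $\mathcal R^*$ | risk at the design points, and integrated risk |
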